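# Critical Delay Analysis of Asynchronous Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated zeroth-order optimization (FedZO) keeps applying each client's last gradient estimate until a new one arrives. This paper asks how much delay $b_2$ random directions can absorb when the delays may depend on those directions. For strongly convex losses with condition number $\kappa$, we find an exact critical delay $t^*$ that is independent of the step size. Below it, the method converges up to a smoothing error when the clients share a minimizer, and it is stable uniformly in time under data-independent schedules. Above it, two noiseless quadratic clients with a common minimizer can diverge at arbitrarily small step sizes. For Gaussian directions, $t^*$ is independent of the dimension $d$ and grows like $b_2^{3/2}((\kappa+1)/(\kappa-1))^{b_2}$. Over all unbiased direction designs, $\Theta(\min\{d,\kappa\log(t_0+1)\})$ directions are necessary and sufficient to tolerate delay $t_0$. We also determine the error floor under the Polyak–Łojasiewicz (PL) condition with heavy-tailed noise.

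## 1 Introduction

FedZO [2] lets clients train a shared model using only loss values. Each client evaluates finite differences along $b_2$ random directions and reports the resulting gradient estimate. The stability of centralized zeroth-order methods was studied in [3, 4]. Chen et al. [1] treated the federated case and analyzed an asynchronous version, in which the server averages the latest reports of all clients at every iteration. Their analysis assumes $b_2>d$ and a maximum delay $t_0$, and the stated optimization bound does not involve $t_0$.

In this update, the schedule determines both the age of a report and its total weight, since a report can be applied between $1$ and $t_0+1$ times. For exact gradients this is harmless: the incremental aggregated gradient method converges under arbitrary bounded delays if the steps are small [5]. Stale stochastic gradients are analyzed in [6, 7]. The bounds for MIFA [6] allow arbitrary availability sequences, but hold the sequence fixed when averaging over the noise.

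Delays need not be independent of an algorithm's random choices. Sun et al. [8] measured a strong dependence between delays and sampled coordinate blocks, and proved convergence without independence. Alistarh et al. [9] analyzed SGD against an adaptive scheduler. In both works each random update is applied once, and a smaller step compensates for a longer delay.

We show that this compensation fails when random-direction estimates are reused, and we locate the exact point of failure. Our main tool is the expectile of Newey and Powell [10], in the dual form of Bellini et al. [11]. The geometry uses the classical maximal turning angle of a positive definite matrix [12]. We make three contributions.

- *An exact critical delay.* One exponent $\lambda$ governs worst-case optimization, stability and generalization. We prove matching bounds and compute the delay at which $\lambda$ changes sign.
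- *A tight error floor with heavy tails.* Under the PL condition, we determine the limiting error in terms of the delay, the two batch sizes, the heterogeneity and the tail parameter.
- *A lower bound for all direction designs.* Orthogonal, sparse or otherwise correlated directions save at most a constant factor until $b_2$ is comparable to $d$.

Table 1: Guarantees under delays.

| Result | Random directions | Reports reused | Delays depend on draws | Conclusion |
|---|---|---|---|---|
| Aggregated gradient [5] | no | yes | no draws | converges |
| MIFA [6] | no | yes | sequence held fixed | converges |
| Coordinate descent [8] | coordinates | no | allowed | converges |
| FedZO [1] | yes | yes | not specified | no restriction on $t_0$ |
| Theorems 1 and 2 | yes | yes | allowed | threshold at $t_0=t^*$ |

## 2 Preliminaries

Client $i\in[N]$ holds $n$ independent samples $S_i=\{z_{ij}\}_{j=1}^n$ from $\mathcal D_i$. For $w\in\mathbb R^d$ with $d\ge2$, let

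$$F_{S_i}(w)=\frac1n\sum_j f_i(w;z_{ij}),\qquad F_S=\frac1N\sum_iF_{S_i},\qquad F=\mathbb E_SF_S,$$

and let $w(S)$ minimize $F_S$.

A job started by client $i$ at iteration $s$ draws $z_1,\dots,z_{b_1}$ from $S_i$ with replacement and, independently, directions $v_1,\dots,v_{b_2}$. Its *report* is

$$G_{i,s}=\frac1{b_1b_2}\sum_{m=1}^{b_1}\sum_{l=1}^{b_2}\frac{f_i(w^s+\mu v_l;z_m)-f_i(w^s;z_m)}{\mu}\,v_l .$$

In the *full-batch* case the $z_m$ enumerate $S_i$. Asynchronous FedZO [1, Eq. (7)] is

$$w^{t+1}=w^t-\frac{\eta_t}{N}\sum_{i=1}^NG_{i,t_i},\qquad \eta_t=\frac{\eta_1}{t}. \tag{1}$$

Until Section 4 the directions are i.i.d. and uniform on the ball of radius $\sqrt{d+2}$, uniform on the sphere of radius $\sqrt d$, or standard Gaussian. The first law is that of [1, Lemma 4], rescaled so that $\mathbb Evv^\top=I$.

Let $g$ be the minibatch gradient at $w^s$. For $\beta$-smooth losses,

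$$G_{i,s}=Wg+R,\qquad W=\frac1{b_2}\sum_lv_lv_l^\top,\qquad \|R\|\le\frac{\mu\beta}{2b_2}\sum_l\|v_l\|^3. \tag{2}$$

For quadratic losses with Hessian $Q$, we have $R=\frac{\mu}{2b_2}\sum_l(v_l^\top Qv_l)v_l$, which is odd in the directions.

For convenience, sample indices and directions are drawn for every pair $(i,s)$ and ignored if no job starts. They are independent of the history $\mathcal F_s$, which contains $w^s$, and are measurable with respect to $\mathcal F_{s+1}$.

**Definition 1.** A schedule is *admissible with maximum delay $t_0$* if the following hold.

1. The indicator $I_{i,s}$ that client $i$ starts a job at $s$ is $\mathcal F_s$-measurable.
2. The index $t_i$ used at iteration $t$ is an $\mathcal F_{t+1}$-measurable start time in $[t-t_0,t]$.
3. Every started report is used at least once.

The number $h_{i,s}$ of uses of $G_{i,s}$ then satisfies $I_{i,s}\le h_{i,s}\le(t_0+1)I_{i,s}$.

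**Remark 1.** Our lower bounds use only *holding rules*. Such a rule is a fixed event $\Omega$ determined by the draws of one job. A report started at $s$ is used at iterations $s,\dots,s+h-1$, where $h=1+t_0\mathbf 1_\Omega$, and the next job starts at $s+h$. The rule is *directional* if $\Omega$ depends only on the directions and is unchanged when they are all negated. For such a rule we write $P=\mathbb E[hW]/\mathbb Eh$. Its holding times are i.i.d. and use neither the samples nor the iterates.

**Definition 2** [1, 13]. Let $S^{(j_i)}$ be $S$ with $z_{ij}$ replaced by an independent copy $z'_{ij}$. The $\ell_1$ on-average model stability of (1) is

$$\epsilon_T=\frac1{nN}\sum_{i,j}\mathbb E\|w^T(S)-w^T(S^{(j_i)})\|,$$

where the two runs share their internal randomness.

**Definition 3** [10, 11]. The *expectile* of an integrable random variable $X$ at delay $t_0$ is

$$\mathcal E(X)=\sup\Big\{\frac{\mathbb E[hX]}{\mathbb Eh}:\ h\text{ a random variable with }1\le h\le t_0+1\Big\}.$$

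We write $C_0,c_0$ for positive universal constants. The constants $C,c$ may depend on $\alpha,\beta,d,b_2,t_0$ and the direction law. In upper bounds on the error they may also depend on $\eta_1$. In the theorems they never depend on $T,n,N,\mu,L$ or $w^1$.

## 3 Evaluating the Delay Tolerance of FedZO via Expectiles

**Assumption 1.** Every $f_i(\cdot;z)$ is (a) $\beta$-smooth and (b) $\alpha$-strongly convex, with $\kappa=\beta/\alpha>1$.

Put $\rho=\frac{2\sqrt\kappa}{\kappa+1}$ and $\tau=\frac{\kappa-1}{2\sqrt\kappa}$. Define the *exponent* and the *critical delay* by

$$\lambda=\min\Big\{-\mathcal E(-\langle e_1,Wg\rangle):\ \big\|g-\tfrac{\alpha+\beta}2e_1\big\|\le\tfrac{\beta-\alpha}2\Big\},\qquad t^*=\frac1{\mathbb E(W_{11}+\tau W_{12})_-}. \tag{3}$$

When $t_0=0$, the exponent is $\lambda=\alpha$.

**Theorem 1.**

*(a) The exponent $\lambda$ has the same sign as $t^*-t_0$.*

*(b) Let $U$ have density proportional to $(1-u^2)^{b_2/2-1}$ on $(-1,1)$. For Gaussian directions and every $d\ge2$, we have $t^*=\rho/\mathbb E(U-\rho)_+$. For fixed $\kappa$ and $b_2\to\infty$,*

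$$t^*\sim\sqrt{2\pi}\,\rho^3\,b_2^{3/2}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{b_2+2}.$$

*(c) Let $t_0\ge1$. For all three direction laws, $\lambda>0$ if $b_2\ge C_0\kappa\log(t_0+1)$. Conversely, $\lambda<0$ if $\kappa\ge C_0$ and $b_2\le c_0\kappa\log(t_0+1)$.*

With two Gaussian directions, $U$ is uniform and $t^*+1=\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^4$. A delay of one iteration is then supercritical as soon as $\kappa\ge134$.

### 3.1 Optimization Analysis of Asynchronous FedZO

**Theorem 2.** *Consider full batches under Assumption 1, with $t_0\ne t^*$.*

*(a) If $w(S)$ minimizes every $F_{S_i}$, then every admissible schedule satisfies*

$$\big(\mathbb E\|w^T-w(S)\|^2\big)^{1/2}\le C\,T^{-\lambda\eta_1}\big(\|w^1-w(S)\|+\mu\big)+C\mu .$$

*(b) For every even $N$ there are sample-independent quadratic losses, all minimized at $0$, and directional holding rules with the following property. If $w^1=e_1$, $\mu\le1$ and $\eta_1\le c$, then*

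$$\mathbb P\big(\|w^T\|\ge\tfrac12T^{-\lambda\eta_1}\text{ for all }T\ge1\big)\ge1-C\eta_1^2,$$

*where $c$ and $C$ do not depend on $\eta_1$.*

For $t_0>t^*$, part (b) gives divergence with probability tending to one as the steps shrink. By Theorem 1(c), the condition $b_2>d$ is therefore neither necessary nor sufficient for i.i.d. directions.

The instance in (b) is smooth, satisfies the PL condition and has no sampling noise. Taking $t_0=0$ also shows that the squared error can decay as slowly as $T^{-2\alpha\eta_1}$. Thus the $T^{-2}$ term stated in [1, Theorems 4 and 6] cannot hold for small $\eta_1$. Our proofs do not use the bounds of [1].

**Remark 2.** Divergence requires random estimates, dependent delays and different clients together. If the reports are exact gradients, or the schedule is deterministic, then (a) holds for every $t_0$ with $\alpha$ in place of $\lambda$. If all $F_{S_i}$ coincide, it holds with $\alpha/(t_0+1)$.

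### 3.2 Generalization Analysis of Asynchronous FedZO

The next result does not require a common minimizer.

**Theorem 3.** *Consider full batches under Assumption 1, with $t_0\ne t^*$. Suppose that $\|\nabla f_i(w;z)-\nabla f_i(w;z')\|\le L$ for all $i,w,z,z'$.*

*(a) Every admissible schedule determined by the directions and data-independent randomness satisfies*

$$\frac2L\big|\mathbb E[F(w^T)-F_S(w^T)]\big|\le\epsilon_T\le C\Big(\frac L{nN}+\mu\Big)\big(1+T^{-\lambda\eta_1}\big).$$

*(b) For every even $N$ there are such losses, data distributions and directional holding rules for which*

$$\mathbb E[F(w^T)-F_S(w^T)]\ge\frac{cL^2}{nN}\big(1+T^{-\lambda\eta_1}\big)$$

*whenever $w^1=0$, $\eta_1\le c$ and $T^{|\lambda|\eta_1}\ge4$. This holds for every $\mu>0$.*

The bounds match for $\mu=O(L/(nN))$, the regime considered in [1]. The worst-case generalization error then stays of order $1/(nN)$ for all time below the critical delay, and grows polynomially above it.

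### 3.3 Error Floor of Asynchronous FedZO with Heavy Tails

We now drop convexity and allow minibatches. The dataset is fixed in this subsection.

**Assumption 2** (sub-Weibull noise). There are $\theta\ge\frac12$ and $K>0$ such that, for all $i,w$ and for $z$ uniform on $S_i$,

$$\mathbb E\exp\big((\|\nabla f_i(w;z)-\nabla F_{S_i}(w)\|/K)^{1/\theta}\big)\le2 .$$

**Assumption 3** (PL condition and heterogeneity). There are $B\ge1$ and $\zeta\ge0$ such that, for all $w$,

$$\|\nabla F_S(w)\|^2\ge2\alpha\big(F_S(w)-F_S(w(S))\big),\qquad \frac1N\sum_i\|\nabla F_{S_i}(w)\|\le B\|\nabla F_S(w)\|+\zeta .$$

**Theorem 4.** *Let Assumptions 1(a), 2 and 3 hold. Suppose that $t_0\ge1$ and $b_2\ge C_0B^2\ell$, where $\ell=\log(t_0+1)$. Define*

$$\Psi=\frac1\alpha\Big(\frac{\zeta^2\ell}{b_2}+\frac{K^2\ell}{b_1}+\frac{K^2\ell^{2\theta}}{b_1^{2\min\{\theta,1\}}}\Big).$$

*(a) Every admissible schedule satisfies*

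$$\limsup_{T\to\infty}\mathbb E[F_S(w^T)-F_S(w(S))]\le C_\theta\Psi+C\mu^2 .$$

*(b) For every even $N$ there are quadratic losses, a dataset and holding rules for which the limit is at least $c_\theta\Psi$, for all $\mu>0$ and $\eta_1\le c$.*

*The constants $C_\theta,c_\theta$ depend only on $\theta$.*

Adding clients or decreasing $\mu$ does not remove this floor. Its first term comes from the random directions alone and remains with full batches.

## 4 Delay Tolerance of General Direction Designs

A *design* is any joint law of $(v_1,\dots,v_{b_2})$ that has finite sixth moments, is invariant under negating all directions, and satisfies $\mathbb EW=I$. This includes Rademacher, signed coordinate and orthogonalized directions.

By Theorem 1(b), Gaussian directions are supercritical exactly when $\mathcal E(U)>\rho$. Nearly the same condition defeats every design.

**Theorem 5.** *Consider any design with $b_2<d$, and suppose that*

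$$\frac{d-b_2}{d+1}\,\mathcal E(U)\ge2\rho .$$

*Then there are finitely many quadratic clients satisfying Assumption 1, all minimized at $0$, directional holding rules and a unit vector $w^1$ for which the conclusion of Theorem 2(b) holds with some $\lambda'<0$ in place of $\lambda$.*

Call a design *safe* if $\sup_T\mathbb E\|w^T\|^2<\infty$ for all full-batch problems satisfying Assumption 1 with a common minimizer, all admissible schedules, and all $w^1,\mu,\eta_1$.

**Corollary 1.** *For $\kappa\ge C_0$ and $t_0\ge1$, the least number of directions in a safe design is $\Theta(\min\{d,\kappa\log(t_0+1)\})$, with universal constants.*

## 5 Conclusion

When zeroth-order reports are reused, tolerance to direction-dependent delays is limited by the number of directions, and smaller steps cannot restore it. We determined the exact limit for strongly convex losses, the order of the best limit over all designs, and the error floor under the PL condition.

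These are worst-case results: the hard schedules are chosen for the given losses, and the transient constants depend on $d$ and $t_0$. We have not determined the behavior at $t_0=t^*$ or the exact threshold for general PL objectives.

# Appendix

## A. Notations

| Notation | Description |
|---|---|
| $x_+,\ x_-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |
| $\lVert X\rVert_{L^p}$ | $(\mathbb E\lVert X\rVert^p)^{1/p}$, with the Euclidean norm inside |
| $e_j,\ w_j$ | the $j$-th basis vector and the $j$-th coordinate of $w$ |
| $W,\ R$ | the direction matrix and the remainder in (2) |
| $h,\ P$ | the holding time of a rule and $\mathbb E[hW]/\mathbb Eh$ |
| $\ell,\ t^{A}$ | $\log(t_0+1)$ and the matrix $\exp(A\log t)$ |

All time indices are at least $1$.

## B. Proofs of Main Results

### B.1. Lemmas

**Lemma 1.**

*(a) $\mathcal E(X)$ is the unique zero of the strictly decreasing function $a\mapsto\mathbb E[X-a]+t_0\mathbb E(X-a)_+$. The supremum defining it is attained at $h=1+t_0\mathbf 1\{X>\mathcal E(X)\}$. Moreover, $\mathcal E$ is subadditive and positively homogeneous, and $|\mathcal E(X)|\le(t_0+1)\mathbb E|X|$.*

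*(b) If $\mathbb EX=0$ and $p\ge1$, then $\mathcal E(X)\le t_0^{1/p}\|X\|_{L^p}$.*

*(c) Let $\mathbb EX=0$, $t_0\ge1$, $\mathbb P(\Omega)\ge1/(t_0+1)$ and $\mathbb E[X\mid\Omega]\ge0$. Then $h=1+t_0\mathbf 1_\Omega$ satisfies $\mathbb E[hX]/\mathbb Eh\ge\frac13\mathbb E[X\mid\Omega]$.*

**Proof.** The function in (a) equals $\max_h\mathbb E[h(X-a)]$. This gives the first two claims, and the others follow from Definition 3.

For (b), if $a=\mathcal E(X)>0$, then $a=t_0\mathbb E(X-a)_+\le t_0\mathbb E|X|^p/a^{p-1}$.

In (c), the ratio equals $\frac{t_0\mathbb P(\Omega)}{1+t_0\mathbb P(\Omega)}\mathbb E[X\mid\Omega]$, and $t_0\mathbb P(\Omega)\ge\frac12$. ∎

**Lemma 2.** *Let $t_0\ge1$, and let $p$ be the least even integer with $p\ge\ell$. Consider any of the three direction laws.*

*(a) If $b_2\ge\ell$, then both the $L^p$ norm and the expectile of $\langle u,(W-I)x\rangle$ are at most $C_0\sqrt{\ell/b_2}\,\|u\|\|x\|$.*

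*(b) Let $\bar Z$ be the mean of $b$ i.i.d. symmetric variables with $\mathbb EZ^2\ge\frac12$ and $\mathbb EZ^4\le C_0$. There is an event $\Omega$ such that $h=1+t_0\mathbf 1_\Omega$ satisfies $\mathbb E[h\bar Z]/\mathbb Eh\ge c_0\min\{1,\sqrt{\ell/b}\}$.*

*(c) There are directional rules with $P_\pm=I\pm\delta(e_1e_2^\top+e_2e_1^\top)$ and $\delta\ge c_0\min\{1,\sqrt{\ell/b_2}\}$.*

**Proof.** (a) The three laws are sub-Gaussian with a universal constant [14, Section 3.4]. Hence $\langle u,v\rangle\langle v,x\rangle$ is sub-exponential with norm at most $C_0\|u\|\|x\|$. Bernstein's inequality bounds the required $L^p$ norm by $C_0(\sqrt{p/b_2}+p/b_2)\|u\|\|x\|$. Now use $p\le4\ell$, $t_0^{1/p}\le e$ and Lemma 1(b).

(b) Split the variables into $k=\min\{b,\lfloor\log_2(t_0+1)\rfloor\}$ blocks, each of size at least $b/(2k)$. By Hölder's inequality, each block sum $Y_j$ satisfies

$$\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}(\mathbb EY_j^4)^{-1/2}\ge c_0\sqrt{b/k}.$$

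Let $\Omega=\{Y_j\ge0\text{ for all }j\}$. Then $\mathbb P(\Omega)\ge2^{-k}$, and $\mathbb E[\bar Z\mid\Omega]\ge\frac1{2b}\sum_j\mathbb E|Y_j|\ge c_0\sqrt{k/b}$. Apply Lemma 1(c).

(c) Apply (b) to $Z_l=v_{l,1}v_{l,2}$. Its variance is $\frac{d+2}{d+4}$, $\frac d{d+2}$ or $1$ for the three laws, and the block sums are almost surely nonzero.

Negating the second coordinate within a block shows that the signs of the $Y_j$ are independent of all squared coordinates. Thus $P_{jj}=1$. Negating a coordinate $j\ge3$ shows that the off-diagonal entries in row $j$ vanish. This gives $P_+$, and reversing the inequalities in $\Omega$ gives $P_-$. ∎

The next two lemmas concern a recursion

$$x^{t+1}=x^t-\frac{\eta_t}N\sum_iD_{i,t_i}, \tag{4}$$

where $x^1$ is deterministic and $D_{i,s}$ is $\mathcal F_{s+1}$-measurable.

**Lemma 3.** *Let the schedule be admissible, and let $V\ge0$ have a $C$-Lipschitz gradient. Let $\gamma\neq0$, $\nu_i\ge0$ and $\nu=\frac1N\sum_i\nu_i$. Suppose that there are functions $\varphi_i$ such that:*

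1. *$\mathbb E[\|D_{i,s}\|^2\mid\mathcal F_s]\le C(V(x^s)+\nu_i^2)$.*
2. *Given $\mathcal F_s$, the expectile of $-\langle\nabla V(x^s),D_{i,s}\rangle$ is at most $\varphi_i(x^s)$.*
3. *$|\varphi_i|\le C\sqrt V(\sqrt V+\nu_i)$, and $|\varphi_i(x)-\varphi_i(y)|\le C\|x-y\|(\sqrt{V(x)}+\sqrt{V(y)}+\nu_i)$.*
4. *$\Delta:=2\gamma V+\frac1N\sum_i\varphi_i\le C\nu(\sqrt V+\nu)$.*

*Then*

$$\sqrt{\mathbb EV(x^T)}\le C\,T^{-\gamma\eta_1}\big(\sqrt{V(x^1)}+\nu\big)+C\nu,$$

*where the constant depends only on $\gamma,\eta_1,t_0$ and the constants in the hypotheses. If also $\gamma>0$ and $\Delta\le m$, then $\limsup_T\mathbb EV(x^T)\le m/(2\gamma)$. For a deterministic schedule, the mean may replace the expectile in condition 2.*

**Proof.** Put

$$u_t=\sqrt{\mathbb EV(x^t)},\qquad \bar u_t=\nu+\max_{t-2t_0\le s\le t}u_s,\qquad a_t=t^{2\gamma\eta_1}.$$

Nonnegativity and smoothness give $\|\nabla V\|\le C\sqrt V$, so $\sqrt V$ is Lipschitz.

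*Step 1: increments.* Pathwise, $\|D_{i,t_i}\|\le\sum_{s=t-t_0}^t\|D_{i,s}\|$. Condition 1 therefore gives $\|D_{i,t_i}\|_{L^2}\le C(\bar u_t+\nu_i)$. Likewise, $\mathbb EV(x^{t_i})\le C\bar u_t^2$. Averaging over clients at each of the last $t_0+1$ iterations yields

$$\|x^{t+1}-x^t\|_{L^2}+\|x^t-x^{t_i}\|_{L^2}+|u_{t+1}-u_t|\le C\bar u_t/t. \tag{5}$$

*Step 2: one iteration.* Define

$$Y_{i,s}=a_s\eta_s\big(-\langle\nabla V(x^s),D_{i,s}\rangle-\varphi_i(x^s)\big).$$

Smoothness, (5) and $a_{t+1}=a_t(1+2\gamma\eta_t+O(t^{-2}))$ give

$$a_{t+1}u_{t+1}^2-a_tu_t^2\le a_t\eta_t\,\mathbb E\Big[2\gamma V(x^t)-\frac1N\sum_i\langle\nabla V(x^t),D_{i,t_i}\rangle\Big]+\frac{Ca_t\bar u_t^2}{t^2}.$$

Add and subtract $\varphi_i(x^t)$ in the $i$-th summand. In the term $a_t\eta_t(-\langle\nabla V(x^t),D_{i,t_i}\rangle-\varphi_i(x^t))$, replace $x^t$ by $x^{t_i}$ and $a_t\eta_t$ by $a_{t_i}\eta_{t_i}$. By condition 3, (5) and Cauchy–Schwarz, the expected error is at most $Ca_t\bar u_t(\bar u_t+\nu_i)/t^2$. Hence

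$$a_{t+1}u_{t+1}^2-a_tu_t^2\le\frac1N\sum_i\mathbb EY_{i,t_i}+a_t\eta_t\mathbb E\Delta(x^t)+\frac{Ca_t\bar u_t^2}{t^2}. \tag{6}$$

*Step 3: reuse.* However the number of uses is chosen, pathwise

$$h_{i,s}Y_{i,s}\le I_{i,s}\big(Y_{i,s}+t_0(Y_{i,s})_+\big).$$

Since $I_{i,s}$ is $\mathcal F_s$-measurable, condition 2 and Lemma 1(a) imply $\mathbb E[h_{i,s}Y_{i,s}]\le0$. If $h_{i,s}$ is deterministic, a bound on the conditional mean suffices.

Sum (6) over $T_0\le t<T$. A report with $T_0\le s<T-t_0$ occurs exactly $h_{i,s}$ times. Every other report that occurs lies within $t_0$ of an endpoint, and contributes at most $(t_0+1)\mathbb E|Y_{i,s}|\le Ca_su_s(u_s+\nu_i)/s$. Thus, with $C$ independent of $T_0$,

$$a_Tu_T^2\le Ca_{T_0}\bar u_{T_0}^2+\sum_{t=T_0}^{T-1}a_t\Big(\eta_t\mathbb E\Delta(x^t)+\frac{C\bar u_t^2}{t^2}\Big)+\frac{Ca_T\bar u_T^2}T. \tag{7}$$

*Step 4: conclusion.* If $u_1+\nu=0$, then (5) gives $u_t=0$ for all $t$. Otherwise put

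$$r_t=(u_1+\nu)a_t^{-1/2}+\nu,\qquad M_T=1+\max_{t\le T}u_t/r_t .$$

For $t\le T$ we have $\bar u_t\le CM_Tr_t$ and $a_tr_t^2\le4a_Tr_T^2$. Condition 4 gives $\mathbb E\Delta(x^t)\le C\nu\bar u_t$. Since $\gamma\ne0$,

$$\nu\sum_{t<T}\eta_t\sqrt{a_t}\le C\nu(1+\sqrt{a_T})\le C\sqrt{a_T}\,r_T .$$

Dividing (7) by $a_Tr_T^2$ and using that $M_T$ is nondecreasing gives

$$M_T^2\le CM_{T_0}^2+CM_T+CM_T^2/T_0 .$$

Fix $T_0\ge2C$. By (5), $M_{T_0}$ is bounded by a constant, and hence so is $M_T$. This proves the first claim.

If $\gamma>0$, then $\bar u_t$ is bounded and $a_T\to\infty$. Also $\sum_{t<T}a_t\eta_t\sim a_T/(2\gamma)$ and $\sum_{t<T}a_tt^{-2}=o(a_T)$. Dividing (7) by $a_T$ proves the second claim. ∎

**Lemma 4.** *Let each client follow a holding rule. Suppose that $D_{i,s}=M_{i,s}x^s+\xi_{i,s}$, where $(M_{i,s},\xi_{i,s})$ is a time-independent function of the draws of job $(i,s)$ and $\|M_{i,s}\|_{L^2}\le C$. Using client $i$'s rule, put*

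$$A_i=\frac{\mathbb E[hM_{i,1}]}{\mathbb Eh},\qquad \bar\xi_i=\frac{\mathbb E[h\xi_{i,1}]}{\mathbb Eh},\qquad A=\frac1N\sum_iA_i .$$

*Let $x^\dagger$ satisfy $\sum_i(A_ix^\dagger+\bar\xi_i)=0$, and let $r=\|x^1\|+\|x^\dagger\|+\max_i\|\xi_{i,1}\|_{L^2}$. There are $c,C$ independent of $\eta_1$ such that, for $\eta_1\le c$,*

$$\Big\|\sup_{T\ge1}\big\|T^{\eta_1A}(x^T-x^\dagger)-(x^1-x^\dagger)\big\|\Big\|_{L^2}\le C\eta_1r .$$

**Proof.** After a translation we may assume $x^\dagger=0$. The quantity $m_t=r+\max_{s\le t}\|x^s\|_{L^2}$ satisfies $m_{t+1}\le(1+C\eta_t)m_t$. For small $\eta_1$ we therefore have $m_t\le Crt^{1/8}$, and $\Phi_t=t^{\eta_1A}$ satisfies $\|\Phi_t\|\le t^{1/8}$. Moreover,

$$\Phi_{t+1}=\Phi_t\big(I+\eta_tA+O(\eta_1t^{-2})\big),\qquad \|x^t-x^{t_i}\|_{L^2}\le C\eta_tm_t,$$

and $\|\eta_t\Phi_t-\eta_{t_i}\Phi_{t_i}\|\le C\eta_1t^{-15/8}$.

Put $Y_{i,s}=\eta_s\Phi_s(D_{i,s}-A_ix^s-\bar\xi_i)$. Since $\sum_i\bar\xi_i=0$, these estimates give

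$$\Big\|\Phi_{t+1}x^{t+1}-\Phi_tx^t+\frac1N\sum_iY_{i,t_i}\Big\|_{L^2}\le C\eta_1rt^{-7/4},$$

which is summable in $t$.

The sums $\sum_{t<T}Y_{i,t_i}$ and $\sum_{s<T}h_{i,s}Y_{i,s}$ differ by at most $t_0\sup_s\|Y_{i,s}\|$. The count $h_{i,s}$ is $I_{i,s}$ times a function of the fresh draws. By the definitions of $A_i$ and $\bar\xi_i$, the terms $h_{i,s}Y_{i,s}$ are therefore martingale differences. Finally,

$$\sum_s\mathbb E\|Y_{i,s}\|^2\le C\eta_1^2r^2\sum_ss^{-3/2}\le C\eta_1^2r^2 .$$

This bounds $\mathbb E\sup_s\|Y_{i,s}\|^2$, and Doob's inequality bounds the martingale. ∎

### B.2. Proof of Theorem 1

(a) Every $g$ in the ball in (3) has the form $g_1(e_1+su)$, where $g_1\ge\alpha$, $u\perp e_1$ is a unit vector and $0\le s\le\tau$. The tangent rays from the origin attain $s=\tau$.

By rotation invariance and Lemma 1(a), the quantity $-\mathcal E(-\langle e_1,Wg\rangle)$ has the sign of

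$$1-t_0\,\mathbb E(W_{11}+sW_{12})_- .$$

The expectation is convex and even in $s$, so it is nondecreasing for $s\ge0$. The displayed expression thus has minimum $1-t_0/t^*$. The minimum in (3) is attained by continuity, and the claim follows.

(b) Write $b=b_2$, and let $u=\rho(e_1+\tau e_2)$, which is a unit vector. The projections of a Gaussian vector on $e_1+u$ and $e_1-u$ are independent. Hence, for independent $\chi^2_b$ variables $\chi,\chi'$,

$$\langle e_1,Wu\rangle=\frac{(1+\rho)\chi-(1-\rho)\chi'}{2b}=\frac{\chi+\chi'}{2b}(\rho+U),\qquad U=\frac{\chi-\chi'}{\chi+\chi'}. \tag{8}$$

By the beta–gamma decomposition, $U$ has the stated density and is independent of $\chi+\chi'$. Thus $\rho/t^*=\mathbb E(\rho+U)_-=\mathbb E(U-\rho)_+$.

The normalizing constant of the density is asymptotic to $\sqrt{b/(2\pi)}$. The substitution $x=\rho+y/b$ and dominated convergence give

$$\int_\rho^1(x-\rho)(1-x^2)^{b/2-1}dx\sim\frac{(1-\rho^2)^{b/2-1}}{b^2}\int_0^\infty ye^{-\rho y/(1-\rho^2)}dy=\frac{(1-\rho^2)^{b/2+1}}{b^2\rho^2}.$$

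It remains to use $\sqrt{1-\rho^2}=\frac{\kappa-1}{\kappa+1}$.

(c) By the proof of (a), $\lambda$ has the sign of $-\mathcal E(-W_{11}-\tau W_{12})$. Since $1+\tau^2\le\kappa$, Lemma 2(a) bounds this quantity below by $1-C_0\sqrt{\kappa\ell/b_2}$ when $b_2\ge\ell$. The rule $P_-$ of Lemma 2(c) bounds it above by $1-c_0\tau\min\{1,\sqrt{\ell/b_2}\}$. Both claims follow, because $\tau\ge\sqrt\kappa/4$ for $\kappa\ge2$. ∎

### B.3. Proofs of Theorem 2 and Theorem 3

**Upper bounds.** Under Assumption 1, the map $w\mapsto\nabla F_{S_i}(w)-\frac{\alpha+\beta}2w$ is $\frac{\beta-\alpha}2$-Lipschitz. Rotation invariance, homogeneity and (3) give

$$\mathcal E\big(-\langle w-\bar w,\,W(\nabla F_{S_i}(w)-\nabla F_{S_i}(\bar w))\rangle\big)\le-\lambda\|w-\bar w\|^2. \tag{9}$$

For Theorem 2(a), take $\bar w^t=w(S)$ and $\nu_i=\mu$.

For Theorem 3(a), fix datasets differing in one sample of client $i_0$. Let $\bar w^t$ be the second run, which has the same directions and schedule. Take $\nu_i=\mu+\frac Ln\mathbf 1\{i=i_0\}$, so that $\nu=\mu+\frac L{nN}$.

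In both cases, $x^t=w^t-\bar w^t$ follows (4). By (2), $D_{i,s}$ equals $W(\nabla F_{S_i}(w^s)-\nabla F_{S_i}(\bar w^s))$ plus a term of conditional $L^2$ norm at most $C\nu_i$. By (9) and Lemma 1(a), Lemma 3 applies with

$$V(x)=\|x\|^2,\qquad \gamma=\lambda,\qquad \varphi_i(x)=-2\lambda\|x\|^2+C\nu_i\|x\| .$$

This proves Theorem 2(a) and the bound on $\epsilon_T$.

The function $\psi_{ij}=f_i(\cdot;z'_{ij})-f_i(\cdot;z_{ij})$ is $L$-Lipschitz. Exchanging $z_{ij}$ and $z'_{ij}$ shows that

$$\mathbb E[F(w^T)-F_S(w^T)]=\frac1{2nN}\sum_{i,j}\mathbb E\big[\psi_{ij}(w^T(S))-\psi_{ij}(w^T(S^{(j_i)}))\big].$$

Its absolute value is at most $L\epsilon_T/2$, which completes Theorem 3(a).

**Proof of Remark 2.** In the first two cases, replace (9) by strong monotonicity of the gradient, using $W=I$ or $\mathbb EW=I$ respectively.

For identical clients, $W\succeq0$ gives $\mathcal E(-u^\top Wu)\le-\|u\|^2/(t_0+1)$. Apply Lemma 3 with $V=F_S-\min F_S$, $\gamma=\alpha/(t_0+1)$ and $\varphi_i=-\|\nabla F_S\|^2/(t_0+1)+C\mu\|\nabla F_S\|$.

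**Proof of Theorem 2(b).** Let $g$ attain the minimum in (3), and put $g'=g-\frac{\alpha+\beta}2e_1$. Choose a symmetric orthogonal matrix $O$ with $\|g'\|Oe_1=g'$. Define

$$Q_+=\tfrac{\alpha+\beta}2I+\|g'\|O,\qquad J=\operatorname{diag}(1,-1,\dots,-1),\qquad Q_-=JQ_+J .$$

Both $Q_\pm$ have spectrum in $[\alpha,\beta]$, and $Q_+e_1=g$.

Assign each sign to half of the clients. A client with sign $\pm$ has loss $\frac12w^\top Q_\pm w$ and holding event

$$\Omega_\pm=\{\langle e_1,WQ_\pm e_1\rangle<\lambda\}.$$

Lemma 1(a) gives $\langle e_1,P_+Q_+e_1\rangle=\lambda$. Since $JWJ$ has the same law as $W$, we have $P_-=JP_+J$. Therefore $A=\frac12(P_+Q_++P_-Q_-)$ commutes with $J$, and

$$Ae_1=A^\top e_1=\lambda e_1 .$$

The remainder $R$ is odd in the directions and $h$ is even, so $\mathbb E[hR]=0$. Lemma 4 with $x^\dagger=0$ now gives

$$\Big\|\sup_T|T^{\lambda\eta_1}w^T_1-1|\Big\|_{L^2}\le C\eta_1 .$$

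Markov's inequality completes the proof.

**Proof of Theorem 3(b).** Keep these matrices and rules. Let $f_\pm(w;z)=\frac12w^\top Q_\pm w-zw_1$, with $z$ uniform on $\{\pm L/2\}$. Then $F(w)-F_S(w)=\bar zw_1$, where $\bar z$ is the mean of all $nN$ samples.

Given the directions, $w^T$ is an affine function of the samples. The sum of its linear coefficients is the iterate $y^T$ of (4) with $y^1=0$ and reports $W(Q_\pm y^s-e_1)$. Since the samples are independent and centered,

$$\mathbb E[F(w^T)-F_S(w^T)]=\frac{L^2}{4nN}\,\mathbb Ey_1^T .$$

We have $\frac12(P_++P_-)e_1=\omega e_1$, where $\omega=(P_+)_{11}\ge1/(t_0+1)$. Lemma 4 applies with $y^\dagger=(\omega/\lambda)e_1$. For small $\eta_1$ it gives

$$\mathbb Ey_1^T=\frac\omega\lambda\big(1-\vartheta_TT^{-\lambda\eta_1}\big)\quad\text{with }\vartheta_T\in[\tfrac12,\tfrac32].$$

For either sign of $\lambda$, this is at least $c(1+T^{-\lambda\eta_1})$ once $T^{|\lambda|\eta_1}\ge4$. ∎

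### B.4. Proof of Theorem 4

(a) Let $p$ be as in Lemma 2, and let $\xi$ be the minibatch gradient minus $\nabla F_{S_i}(w^s)$. We first show that

$$\|\xi\|_{L^p}\le\sigma:=C_\theta K\big(\sqrt{\ell/b_1}+\ell^\theta/b_1^{\min\{\theta,1\}}\big). \tag{10}$$

We use the moment form of [15, Theorem 3.1]. If $X_1,\dots,X_b$ are independent centered scalars with $\mathbb E\exp((|X_m|/K)^{1/\theta})\le2$, then

$$\Big\|\sum_mX_m\Big\|_{L^p}\le C_\theta K\big(\sqrt{pb}+p^\theta b^{(1-\theta)_+}\big).$$

To pass to vectors, symmetrize with independent signs $\varepsilon_m$. For even $p$, expanding the power and applying Cauchy–Schwarz to each inner product gives

$$\mathbb E_\varepsilon\Big\|\sum_m\varepsilon_mx_m\Big\|^p\le\mathbb E_\varepsilon\Big(\sum_m\varepsilon_m\|x_m\|\Big)^p .$$

The scalar inequality then yields (10).

Now put $u=\nabla F_S(w^s)$, $g_i=\nabla F_{S_i}(w^s)$ and $\delta=C_0\sqrt{\ell/b_2}$. By (2),

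$$G_{i,s}=g_i+(W-I)g_i+W\xi+R .$$

Conditioning on $\xi$ and using Lemma 2(a) shows that the centered variable $\langle u,W\xi\rangle$ has $L^p$ norm at most $C_0\|u\|\sigma$. Lemmas 1 and 2(a) give

$$\mathcal E(-\langle u,G_{i,s}\rangle)\le\varphi_i(w^s):=-\langle u,g_i\rangle+\|u\|\big(\delta\|g_i\|+C_0\sigma+C\mu\big).$$

The hypothesis on $b_2$ ensures $\delta B\le\frac12$. Put $a=\delta\zeta+C_0\sigma+C\mu$ and $V=F_S-\min F_S$. Then

$$\frac1N\sum_i\varphi_i\le-\tfrac12\|u\|^2+a\|u\|\le-\tfrac14\|u\|^2+a^2\le-\tfrac\alpha2V+a^2 .$$

The other conditions of Lemma 3 hold with $\nu_i=\zeta+K+\mu$. Indeed, $u$ and $g_i$ are Lipschitz in $w$, $\|u\|\le\sqrt{2\beta V}$, and $\|g_i\|\le N(B\|u\|+\zeta)$. The resulting constants depend on $N,B,\theta$, but they do not enter the limiting bound. Taking $\gamma=\alpha/4$ gives $\limsup_T\mathbb EV(w^T)\le2a^2/\alpha$, as required.

(b) Take $f_i(w;z)=\frac\alpha2\|w\|^2+\langle z,w\rangle$. All datasets below have overall mean zero, so $F_S=\frac\alpha2\|w\|^2$ and we can take $B=1$.

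In each construction, Lemma 4 applies with $A=\alpha I$ and $\frac1N\sum_i\bar\xi_i=ae_1$ for some $a\ge0$. Hence $w^T\to-(a/\alpha)e_1$ in $L^2$, and the limiting error is $a^2/(2\alpha)$. It suffices to match the largest term of $\Psi$.

*Heterogeneity.* Let all samples of half of the clients equal $\zeta e_2$, and all other samples equal $-\zeta e_2$. The rules $P_\pm$ of Lemma 2(c) give $a\ge c_0\zeta\sqrt{\ell/b_2}$.

*Noise.* For an integer $q\ge1$, give every client the two samples $\pm K(q/4)^\theta e_1$ and $2^q-2$ zero samples. Assumption 2 holds because $1+2^{1-q}(e^{q/4}-1)\le2$. We use rules that depend only on the minibatch. Let $k=\lfloor\log_2(t_0+1)\rfloor$.

- With $q=1$, Lemma 2(b) gives $a\ge c_\theta K\min\{1,\sqrt{\ell/b_1}\}$.
- With $q=k$, hold when the first draw is the positive sample. Lemma 1(c) gives $a\ge c_\theta K\ell^\theta/b_1$.
- If $b_1\le k$, take $q=\lfloor k/b_1\rfloor$ and hold when every draw is the positive sample. Lemma 1(c) gives $a\ge c_\theta K(\ell/b_1)^\theta$.

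Since $\theta\ge\frac12$, the first two constructions match both noise terms of $\Psi$ when $b_1>k$. The last two do so when $b_1\le k$. ∎

### B.5. Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5.** Write $b=b_2$ and $m=\mathcal E(U)$.

*Step 1: a rule with an ill-conditioned $P$.* Choose, measurably in $W$, a rank-$b$ orthogonal projector $\Pi$ whose range contains that of $W$. Let $x,y$ be independent standard Gaussian vectors, independent of $W$.

Then $\chi=\|\Pi x\|^2$ and $\chi'=\|\Pi y\|^2$ are independent $\chi_b^2$ variables, independent of $W$. Define $U$ as in (8), and put

$$h=1+t_0\mathbf 1\{U>m\},\qquad Z_\pm=\|y\|^2x^\top Wx\pm\|x\|^2y^\top Wy .$$

Given $W,\chi,\chi'$, the mean of $\|y\|^2x^\top Wx$ is $(\chi'+d-b)\chi\operatorname{tr}(W)/b$. Also $\mathbb E\operatorname{tr}W=d$, and $\chi+\chi'$ is independent of $U$ with first two moments $2b$ and $4b(b+1)$. Using $\mathbb E[hU]=m\,\mathbb Eh$ and $2\chi\chi'\le\frac12(\chi+\chi')^2$, we obtain

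$$\mathbb E[hZ_-]=\frac db(d-b)\,\mathbb E[h(\chi-\chi')]=2d(d-b)\,m\,\mathbb Eh,$$

$$\mathbb E[hZ_+]=\frac db\,\mathbb E\big[h\big(2\chi\chi'+(d-b)(\chi+\chi')\big)\big]\le2d(d+1)\,\mathbb Eh .$$

The hypothesis gives $\mathbb E[h(Z_--2\rho Z_+)]\ge0$. The same inequality therefore holds conditionally on some fixed nonzero $x,y$.

For this pair, $h$ is a function of $W$ and defines a directional rule. Its matrix $P$ is positive definite, and its Rayleigh quotients $r_x,r_y$ at $x,y$ satisfy $(r_x-r_y)/(r_x+r_y)\ge2\rho$. Thus the extreme eigenvalues of $P$ are $\omega(1\pm\delta)$, with $\omega>0$ and $2\rho\le\delta<1$.

*Step 2: an unstable mean matrix.* Work in the plane of two corresponding eigenvectors, and write

$$\Sigma_\phi=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad P=\omega(I+\delta\Sigma_0).$$

Let $k=\frac{\kappa-1}{\kappa+1}=\sqrt{1-\rho^2}$. Since $\rho<\frac12$, we can choose $\phi$ with $\cos\phi=-\delta/(2k)$. Define

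$$Q_1=\tfrac{\alpha+\beta}2(I+k\Sigma_\phi),\qquad Q_2=\tfrac{\alpha+\beta}2(I-k\Sigma_{-\phi}),$$

and extend both by $\alpha I$ on the orthogonal complement. Their eigenvalues are $\alpha$ and $\beta$.

For $2\times2$ matrices, $\det(X+Y)=\det X+\det Y+\operatorname{tr}(X\operatorname{adj}Y)$. Take $X=(I+\delta\Sigma_0)(I+k\Sigma_\phi)$ and $Y=I-k\Sigma_{-\phi}$. Their determinants are $(1-\delta^2)\rho^2$ and $\rho^2$, and

$$\operatorname{tr}(X\operatorname{adj}Y)=2+4\delta k\cos\phi+2k^2\cos2\phi=2\rho^2-\delta^2 .$$

Therefore $\det(X+Y)=(4-\delta^2)\rho^2-\delta^2<0$.

Give $N_1$ clients the loss $\frac12w^\top Q_1w$ and the rule from Step 1. Give $N_2$ clients the loss $\frac12w^\top Q_2w$ and no delay. Choose $\omega N_1/N_2$ sufficiently close to $1$. Then

$$A=\frac{N_1PQ_1+N_2Q_2}{N_1+N_2}$$

has negative determinant on this invariant plane, so it has an eigenvalue $\lambda'<0$. Take $w^1$ to be a corresponding unit left eigenvector. Lemma 4 and Markov's inequality finish the proof as in Theorem 2(b). ∎

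**Proof of Corollary 1.** By Theorems 1(c) and 2(a), $\lceil C_0\kappa\ell\rceil$ Gaussian directions are safe. The $d$ directions $\pm\sqrt d\,e_l$, with random signs, give $W=I$. They are also safe, since (9) then holds with $\lambda=\alpha$.

Conversely, suppose that $b_2\le d/2$ and $b_2\le c_0\kappa\ell$, with $c_0$ small and $\kappa$ large. Apply Theorem 1 to Gaussian directions at condition number $\kappa'=\kappa/144$. They are supercritical, so

$$\mathcal E(U)>\frac{2\sqrt{\kappa'}}{\kappa'+1}\ge\frac{12}{\sqrt\kappa}\ge6\rho .$$

Since $(d-b_2)/(d+1)\ge\frac13$, Theorem 5 shows that no design with $b_2$ directions is safe. ∎
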